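\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fh}{\texttt{FlyHash}}
\newcommand{\fbfc}{\texttt{FBFC}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{A Fly Bloom Filter Votes with Exponentially Many Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fly Bloom Filter classifier stores each class in one bit vector. It has been analyzed as a surrogate for the nearest-neighbor rule on well separated data. We determine its large-sample behavior on noisy data of intrinsic dimension $k$, with any fixed fraction of active cells. The novelty score of a class converges to its density raised to the power $-(1+2/k)$, times a geometric factor and an explicit noise. As a result, the binary filter fits the noisy labels and yet is as accurate as a vote among $\Theta(\sqrt k\,(27/16)^{k/2})$ neighbors. Its worst-case limiting excess risk is $\Theta(k^{-1/4}(16/27)^{k/4})$. Under a hard margin the excess risk is $((b+o(1))/\sqrt k)^k$, with an explicit optimal $b$. The non-binary filter attains the Audibert--Tsybakov rate in the intrinsic dimension. The results hold for exact winner-take-all, either with a dense Gaussian matrix, or with the original sparse binary matrix when the input coordinates are random Gaussian receptors.
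\end{abstract}

\section{Introduction: What a Fly Bloom Filter measures}

\fh{} \cite{DSN} lifts an input to $m$ random cells and marks the $\rho$ cells that respond most strongly. A Fly Bloom Filter \cite{DSSN} starts with all bits on and switches off the marked cells of every input it sees. Sinha and Ram \cite{SR} keep one filter per class and predict the class for which a test point is least novel. They prove that this classifier, \fbfc, agrees with the nearest-neighbor rule in two special cases. In both, the test point is very close to a training point and the filter is lightly loaded, $m\gtrsim n\rho$. They ask for a theory of general real-valued data, and expect it to involve smoothness and Tsybakov's margin condition. Their experiments add a puzzle. The binary filter loses to a tuned multi-neighbor vote in low dimension but matches it in high dimension, while their non-binary filter does well in both.

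We study the opposite, overloaded regime, in which $\rho/m$ is a constant such as the fly's $5\%$. Almost every bit that a test point consults has then been switched off. The few surviving bits belong to cells whose receptive fields are small enough to slip between the training points. Counting them estimates the density, at a scale chosen by the data. We prove the following.
\begin{itemize}
\item A limit law for the novelty scores, for arbitrary class densities on a $k$-dimensional manifold (Theorem~\ref{t:limit}).
\item The binary \fbfc{} is far better than the rule it was meant to imitate. Its limiting excess risk is exponentially small in $k$, with no smoothness or margin assumption, and we find the exact order (Theorem~\ref{t:binary}).
\item Under a hard margin this risk is super-exponentially small, and we find the exact constant (Theorem~\ref{t:hard}).
\item The non-binary $\fbfc^*$ attains the Audibert--Tsybakov rate under the conditions anticipated in \cite{SR}, with $k$ in place of the input dimension (Theorem~\ref{t:rate}).
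\end{itemize}
Section~\ref{s:rel} reviews earlier work and Section~\ref{s:model} fixes the classifier and the data model. Section~\ref{s:theory} states the results and Section~\ref{s:conc} discusses their limits. Complete proofs are in the Supplement.

\section{Related work}\label{s:rel}

Ram and Sinha \cite{RS} extend the agreement guarantee of \cite{SR} to several neighbors. They assume separated classes and a permutation invariant test distribution. Dasgupta and Tosh \cite{DT} study approximation by linear functions of winner-take-all codes. Sinha \cite{S24} proves minimax rates for a different classifier, which averages labels within cells. He uses dense projections, and reaches the intrinsic dimension by replacing winner-take-all with thresholds fitted to the data. Sinha and Tosh \cite{ST} give a density estimator with optimal rates in the ambient dimension and ask about adaptation to manifolds. These rates rely on $\rho/m\to0$ to make the cells small. In our setting typical cells are large, and the learning rule selects the small ones.

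The nearest-neighbor rule has a constant limiting excess risk under label noise in every dimension \cite{CH}. Belkin, Hsu and Mitra \cite{BHM} showed that an interpolating rule can instead benefit from dimension. For simplicial interpolation with uniform data and a smooth regression function, they bound the limiting excess risk by $O(k^{-1/2})$, and by $e^{-\Omega(k)}$ under a hard margin. Our bounds for the binary filter are smaller in both cases. Rules built from singular kernels interpolate and are exactly consistent \cite{DGK,BHM}, but they retain the sample.

Several ideas come from elsewhere. The parabolic rescaling behind Theorem~\ref{t:limit} is standard for random polytopes \cite{CSY}. The quantity $k^{-1/2}(16/27)^{k/2}$ already governs the variance of Poisson--Voronoi volumes \cite{AS,Yao}; see also \cite{DGLW}. The non-binary filter is the average of the binary filter over random subsamples, so Theorem~\ref{t:rate} is analogous to results on bagged nearest neighbors \cite{BCG}.

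\section{The classifier and the data}\label{s:model}

\paragraph{Inputs.} A stimulus $z$ lies in a compact connected smooth $k$-dimensional manifold $\cZ$ without boundary, with a fixed Riemannian distance $\dist$. A \emph{receptor} is a centered Gaussian random element $G$ of $C^2(\cZ)$, with covariance $K$. We assume that $K(z,z)=1$, that $K(z,z')<1$ for $z\ne z'$, and that the gradient $\nabla G(z)$ is nondegenerate for every $z$. The classifier sees
\[
x(z)=(G_1(z),\dots,G_d(z))\in\R^d,
\]
where the $G_i$ are independent copies of $G$.

For example, $\cZ$ may be any submanifold of a unit sphere and $G(z)=\langle g,z\rangle$ with $g$ standard Gaussian. Then $x(z)$ is a Gaussian sketch of $z$. When $\cZ$ is the whole sphere $S^k$ and $G$ is of this form, we speak of the \emph{round case}. Appending a constant coordinate and normalizing maps $\R^k$ into $S^k$, so the round case covers every distribution on $\R^k$ with a density. Nonlinear receptors give curved manifolds that can span $\R^d$.

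\paragraph{Hashing.} As in \cite{SR}, row $j\le m$ of the matrix is the indicator of an independent uniform $s$-element set $S_j\subset[d]$. Up to a common factor, cell $j$ responds with
\[
\theta_j(z)=s^{-1/2}\sum_{i\in S_j}G_i(z).
\]
The hash $h(z)\in\{0,1\}^m$ marks the $\rho=\lceil fm\rceil$ largest responses, with ties broken by any fixed rule. The fraction $f\in(0,1/2)$ and the integer $s$ are fixed. We also allow $d=\infty$, meaning that the $\theta_j$ are independent copies of $G$. For linear receptors, this is \fh{} with a dense Gaussian matrix applied directly to the data.

\paragraph{Training and inference.} The sample $(Z_l,Y_l)_{l\le n}$ is i.i.d.\ in $\cZ\times\{0,1\}$ and independent of the hash. Let $C_j=\{z:h(z)_j=1\}$, and let $N_{ij}$ count the training points of class $i$ in $C_j$. For a decay rate $c\in(0,1]$, the filters and novelty scores are
\[
w_{ij}=(1-c)^{N_{ij}},\qquad F_i(z)=\frac1m\,w_i^\top h(z),
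\]
with $0^0=1$. The prediction $\hat y(z)$ is a class of least novelty. The binary \fbfc{} has $c=1$, and $\fbfc^*$ has $c<1$.

\section{Theoretical analysis}\label{s:theory}

\subsection{Preliminaries}

We assume that $\mu_i=\Pr(Z\in\cdot\,,\,Y=i)$ has a density $p_i$ with respect to the volume induced by the covariance of $\nabla G$. Put $\mu=\mu_0+\mu_1$ and $\eta=p_1/(p_0+p_1)$. Let $y^*$ be the Bayes rule. The excess risk is
\[
\cE_n=\int|2\eta(z)-1|\,\Pr(\hat y(z)\ne y^*(z))\,d\mu(z),
\]
where the probability is over the sample, the receptors and the matrix. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\gamma=1+2/k$. We use two conditions.
\begin{itemize}
\item[(G)] $s\ge k/2$, \ $m/n^{\gamma}\to\infty$, \ and $\min(m,d)/(n^{4/k}\log n)\to\infty$.
\item[(S)] Either $\supp\mu_0=\supp\mu_1$, or we are in the round case.
\end{itemize}
The supports agree whenever $0<\eta<1$ almost everywhere.

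The noise in the scores is described by one random variable. Measure volume $|\cdot|$ in $\R^k$ so that the unit ball has volume $1$, and let $\Pi$ be a Poisson process with intensity $|\cdot|$. Let $B$ be a random ball such that $c|B|$ has the Gamma$(\gamma,1)$ law and, given $|B|$, the center is uniform subject to $0\in B$. Define
\begin{equation}\label{e:W}
W=\E_B\big[e^{c|B|}(1-c)^{\Pi(B)}\big].
\end{equation}
This is a positive function of $\Pi$ with mean one. Write $\sigma_k^2$ for its variance when $c=1$.

\subsection{Connection to the density}

\begin{theorem}\label{t:limit}
Fix $c\in(0,1]$ and assume (G). The following holds for $\mu$-almost every $z$. If $p_i(z)=0$, then $n^\gamma F_i(z)\to\infty$ in probability. For the classes with $p_i(z)>0$, jointly in distribution,
\[
n^{\gamma}F_i(z)\ \Longrightarrow\ A_i(z)\,p_i(z)^{-\gamma}\,\overline W_i .
\]
Here $A_i(z)\in(0,\infty)$ is deterministic. The $\overline W_i$ are independent, have mean one, and satisfy $\E\phi(\overline W_i)\le\E\phi(W)$ for every convex $\phi$. Under (S), $A_0(z)=A_1(z)$. In the round case $\overline W_i$ has the law of $W$.
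\end{theorem}

\noindent\emph{Proof (sketch).} Put $r=n^{-1/k}$. A cell that is active at $z$ survives training only if its response peaks within $O(r)$ of $z$ and exceeds the firing threshold by $O(r^2)$. A fraction of order $r^{k+2}=n^{-\gamma}$ of the cells does so. Their receptive fields are small ellipsoids, and a linear change of variables turns the count of empty ones into \eqref{e:W}. Hypercontractivity shows that the dependent rows of the sparse matrix sample these rare cells correctly. See Supplement~\ref{a:limit}.

\paragraph{Filter length.} For the binary filter and $k\ge3$, the exponent $\gamma$ in (G) cannot be lowered. If $m=o(n^\gamma)$ and the rest of (G) holds, then both scores are zero with probability tending to one wherever $p_0p_1>0$ (Supplement~\ref{a:limit}, Step 3).

\subsection{Special case I: The binary filter}

When $c=1$, a training point has novelty zero for its own class. By Theorem~\ref{t:limit}, its novelty for the other class is positive with probability tending to one. So the training error tends to zero, however noisy the labels are. The test error is nevertheless close to optimal.

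\begin{theorem}\label{t:binary}
With absolute implied constants, $\sigma_k^2\asymp k^{-1/2}(16/27)^{k/2}$. Assume (G) and (S).
\begin{itemize}
\item[(i)] For every fixed $c\in(0,1]$ and all densities $p_0,p_1$,
\[
\limsup_{n\to\infty}\cE_n\le\tfrac12\sqrt c\,\sigma_k=O\big(\sqrt c\;k^{-1/4}(16/27)^{k/4}\big).
\]
\item[(ii)] Take $c=1$ in the round case, and let $n\to\infty$ and then $k\to\infty$. At almost every point with $|2\eta-1|=\lambda\sigma_k$, the probability of disagreeing with the Bayes rule tends to $\bar\Phi(\sqrt2\lambda)$. The supremum of $\limsup_n\cE_n$ over all densities is $(\lambda_*+o(1))\sigma_k$, where $\lambda_*=\max_{\lambda>0}\lambda\bar\Phi(\sqrt2\lambda)\approx0.12$.
\end{itemize}
\end{theorem}

A majority vote among $N$ neighbors has limiting disagreement probability close to $\bar\Phi(|2\eta-1|\sqrt N)$ for large $N$. Part (ii) says that the binary filter has the same error curve as a vote among
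\[
N=2/\sigma_k^2\asymp\sqrt k\,(27/16)^{k/2}
\]
neighbors. Decay divides the noise variance by at least $1/c$. This is consistent with the observation in \cite{SR} that decay matters most in low dimension.

\begin{theorem}\label{t:hard}
Fix $\nu\in(0,1/2)$ and put $b_\nu=2\Phi^{-1}\big(1/(2-2\nu)\big)$. Assume (G), (S) and $c=1$. If $\min(\eta,1-\eta)\le\nu$ almost everywhere, then
\[
\limsup_{n\to\infty}\cE_n\le\Big(\frac{b_\nu+o(1)}{\sqrt k}\Big)^{k},
\]
where $o(1)$ depends only on $\nu$ and $k$ and vanishes as $k\to\infty$. In the round case with $\min(\eta,1-\eta)=\nu$ almost everywhere, $\liminf_n\cE_n\ge((b_\nu-o(1))/\sqrt k)^k$.
\end{theorem}

In the last setting the nearest-neighbor rule has limiting excess risk $\nu(1-2\nu)$ for every $k$. The proof shows why the filter does better. The dominant source of error is a wrongly labeled point lying within $b_\nu/\sqrt k$ times the typical spacing of its class.

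\subsection{Special case II: The non-binary filter}

Letting $c$ decrease with $n$ removes the remaining error. The fraction $f$ of active cells stays fixed.

\begin{theorem}\label{t:rate}
Suppose that $p_0+p_1$ is bounded above and away from zero on $\cZ$, and that $\eta_0\le\eta\le1-\eta_0$ for some $\eta_0>0$. Suppose that $\eta$ is $\beta$-H\"older with $0<\beta\le1$, and that $\mu(0<|2\eta-1|\le\lambda)\le C_0\lambda^\alpha$ for some $\alpha\ge0$ and all $\lambda>0$. Put $r=n^{-1/(2\beta+k)}$, and take
\[
c=r^{2\beta},\qquad s\ge k/2,\qquad m\ge r^{-(k+4+\alpha)},\qquad d\ge r^{-(7+\alpha)}.
\]
Then $\cE_n\le C\,n^{-\beta(1+\alpha)/(2\beta+k)}$. The constant depends only on $\cZ$, the law of $G$, $f$, $s$, and the constants in the assumptions.
\end{theorem}

This is the rate that Audibert and Tsybakov \cite{AT} proved minimax for data in $\R^k$. (Their lower bound assumes $\alpha\beta\le k$ and allows regular supports.) There is no logarithmic loss, and the hash does not depend on the data.

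\paragraph{Removing the conditions on the supports.} Flip each training label independently with probability $1/4$. This replaces $\eta$ by $1/4+\eta/2$, preserves the Bayes rule, and halves the excess risk of every classifier. After this step, Theorem~\ref{t:binary}(i) holds without (S) and Theorem~\ref{t:rate} holds without $\eta_0$, at the cost of a constant factor.

\section{Conclusions and future work}\label{s:conc}

An overloaded Fly Bloom Filter is a density estimator that chooses its own scale. With one-bit weights its relative noise is exponentially small in the intrinsic dimension. With decaying weights it classifies at the optimal nonparametric rate.

The results have three limits. Theorems~\ref{t:limit}--\ref{t:hard} let $n\to\infty$ first, so they do not remove the curse of dimensionality. We treat manifolds, and not general doubling measures. Finally, for the sparse matrix we need random receptors and a growing $d$. Some growth is unavoidable, since there are only $\binom ds$ distinct rows, but we do not know whether $d=\operatorname{polylog}n$ suffices.

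\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Auxiliary lemmas and their proofs}\label{a:aux}

Let $\tau=\Phi^{-1}(1-f)>0$, and let $\|\cdot\|$ be a $C^2$ norm on $\cZ$. The variable $\|G\|$ has finite moments of all orders, and is below any given positive number with positive probability \cite{Bog}. Constants $C$, and those hidden in $\lesssim$, do not depend on $n,m,d,r$.

\subsection{The rows of the matrix}

\begin{lemma}\label{l:rows}
(a) If $\psi:C^2(\cZ)\to[0,1]$ is measurable and $\E\psi(G)\le p$, where $0<p\le1$, then
\[
\Var\Big(\frac1m\sum_j\psi(\theta_j)\Big)\le\frac pm+p^2\sum_{l=1}^s\Big(\frac{s^2p^{-2/(s+1)}}d\Big)^l .
\]
(b) For small $\varepsilon>0$, with probability at least $1-C\varepsilon^{-2k}\exp(-\varepsilon^2\min(m,d)/C)$, every $j$ satisfies
\begin{equation}\label{e:sand}
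\{\theta_j\ge\tau+\varepsilon\}\subset C_j\subset\{\theta_j\ge\tau-\varepsilon\}.
\end{equation}
\end{lemma}

\begin{proof}
We treat $d<\infty$. For $d=\infty$ the terms involving $d$ are absent.

(a) Each $\theta_j$ has the law of $G$. Given $S_j,S_{j'}$ with $|S_j\cap S_{j'}|=l$, the fields $\theta_j,\theta_{j'}$ are Gaussian copies of $G$ with correlation $l/s$. They are independent if $l=0$. For $l\ge1$, Gaussian hypercontractivity \cite{Nel} gives
\[
\E\psi(\theta_j)\psi(\theta_{j'})\le\|\psi\|_{L^{1+l/s}}^2\le p^{2s/(s+l)}\le p^2p^{-2l/(s+1)}.
\]
For $j\neq j'$, the overlap is at least $l$ with probability at most $\binom sl(s/d)^l\le(s^2/d)^l$. Summing covariances proves (a).

(b) Cover $\cZ$ by $C\varepsilon^{-2k}$ balls $D$ of radius $\varepsilon^2$. For each of them,
\[
\Pr(\sup_DG\ge\tau+\varepsilon)\le\bar\Phi(\tau+\varepsilon/2)+\Pr(C\|G\|\varepsilon^2\ge\varepsilon/2)\le f-\varepsilon/C.
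\]
Similarly $\Pr(\inf_DG\ge\tau-\varepsilon)\ge f+\varepsilon/C$. The fraction of all $s$-subsets whose response lies in a given event is a $U$-statistic. It deviates from its mean by $\lambda$ with probability at most $2\exp(-2\lfloor d/s\rfloor\lambda^2)$ \cite{Hoe}. Given the receptors the rows are i.i.d., so the fraction of rows deviates by a further $\lambda$ with probability at most $2e^{-2m\lambda^2}$. Take $\lambda=\varepsilon/(2C)$ and a union bound. Then, at every point, at most $fm$ responses reach $\tau+\varepsilon$ and at least $fm$ reach $\tau-\varepsilon$. This implies \eqref{e:sand}.
\end{proof}

\subsection{A receptor near a point}

Fix $z\in\cZ$ and $r\in(0,1)$. Take normal coordinates at $z$, followed by a linear change that makes $\nabla G(z)$ standard Gaussian. Denote the resulting coordinates of $y$ by $u$. Put $a=G(z)$ and $b=\nabla G(z)$. These are independent, because $G$ has constant variance. Gaussian regression gives
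\[
G(y)=aK(z,y)+b\cdot e(y)+H(y),\qquad e(y)=\E[b\,G(y)],
\]
where $H$ is independent of $(a,b)$, $H(z)=0$ and $\nabla H(z)=0$. In the round case $H=0$.

Let $\delta(y)=1-K(z,y)=\frac12\E(G(y)-G(z))^2$. Taylor's formula and compactness give, uniformly in $z$,
\begin{gather*}
\delta(y)=\tfrac12|u|^2+O(|u|^3),\qquad e(y)=u+O(|u|^2),\qquad \delta(y)\asymp\dist(z,y)^2,\\
|e(y)|\lesssim\dist(z,y),\qquad|H(y)|\lesssim\|H\|\delta(y),\qquad\|H\|\lesssim\|G\|\lesssim\|H\|+|a|+|b|.
\end{gather*}
Fix $\varepsilon_0>0$ such that $\|H\|\le\varepsilon_0$ implies $|H|\le\tau\delta/4$. Then $\Pr(\|H\|\le\varepsilon_0)\gtrsim1$, uniformly in $z$.

Write $a=\tau+r^2t$ and $b=r\xi$, and put $R=\max(\sqrt{t_+},|\xi|)$. Then
\begin{equation}\label{e:dec}
G(y)-\tau=r^2tK(z,y)+r\xi\cdot e(y)+H(y)-\tau\delta(y).
\end{equation}
With $\varphi$ the standard Gaussian density on $\R^{k+1}$,
\begin{equation}\label{e:int}
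\E\psi(G)=r^{k+2}\,\E_H\iint\psi(G)\,\varphi(\tau+r^2t,r\xi)\,dt\,d\xi .
\end{equation}

Call a measure $\mu'$ \emph{thick at $z$} if there is $C_1$ such that every coordinate ball of radius $\varrho/2$, centered at a point with $|u|=\varrho\le1/C_1$, has mass at least $\varrho^k/C_1$. This holds at each Lebesgue point where the density is positive. It holds uniformly in $z$ if the density is bounded below.

\begin{lemma}\label{l:size}
Let $\mu'$ be thick at $z$, and let $\Lambda=C(1+\|G\|)$ with $C$ large enough in terms of $C_1$. For fixed $\kappa,q>0$ and all $t\ge-1$,
\[
\exp\big(-\kappa r^{-k}\mu'\{G\ge\tau+r^2\}\big)\lesssim\Lambda^q(1+R)^{-q}.
\]
Moreover, $\Lambda^q\varphi(a,b)\lesssim(1+\|H\|)^q$.
\end{lemma}

\begin{proof}
The last claim follows from $\|G\|\lesssim\|H\|+|a|+|b|$. If $R^2<80\Lambda$, then $(1+R)/\Lambda\le10$ and the first claim is trivial. So assume $R^2\ge80\Lambda$.

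In the coordinates $v=u/r$, Taylor's formula gives $r^{-2}(G-\tau)\ge t+\xi\cdot v-\Lambda|v|^2$. Put $\varrho=R/(8\Lambda)$. Consider the ball of radius $\varrho/2$ centered at $\varrho\xi/|\xi|$, using any direction if $\xi=0$. Since $rR\lesssim1+\|G\|$, the choice of $\Lambda$ ensures that this ball lies in the chart and that $r\varrho\le1/C_1$. On the ball,
\[
t+\xi\cdot v-\Lambda|v|^2\ \ge\ t+\tfrac12|\xi|\varrho-\tfrac9{32}R\varrho\ \ge\ \frac{R^2}{40\Lambda}-1\ \ge\ 1,
\]
as one checks separately for $R=|\xi|$ and $R^2=t$. Hence $r^{-k}\mu'\{G\ge\tau+r^2\}\gtrsim(R/\Lambda)^k$, which proves the claim.
\end{proof}

\begin{lemma}\label{l:anti}
Let $N$ be a continuous convex function of $H$ with $\Pr(N\le\tau/2)\ge p>0$. For $0\le\varepsilon\le\tau/4$,
\[
\Pr(|N-\tau|\le\varepsilon)\le(8\varepsilon/\tau)\log(1/p).
\]
\end{lemma}

\begin{proof}
Gaussian measures are log-concave \cite{Bor}, so $\lambda\mapsto\log\Pr(N\le\lambda)$ is concave. On $[\tau/2,\infty)$ it is nondecreasing with values in $[\log p,0]$. It is therefore continuous on $(\tau/2,\infty)$, with slope at most $(4/\tau)\log(1/p)$ beyond $3\tau/4$. The same slope bound holds for $\Pr(N\le\lambda)$ itself.
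\end{proof}

\section{Proof of Theorem~\ref{t:limit}}\label{a:limit}

Let $r=n^{-1/k}$, so that $r^{k+2}=n^{-\gamma}$. Let $z$ be a Lebesgue point of $p_0$ and $p_1$. Constants in this section may depend on $z$ and $c$. By (G), we can choose $\varepsilon=o(r^2)$ such that \eqref{e:sand} holds with probability tending to one. Also $2(k+2)/(s+1)\le4$, so the variance bound of Lemma~\ref{l:rows}(a) is $o(p^2)$ whenever $p\asymp r^{k+2}$. In Steps 1--4 we consider the classes with $p_i(z)>0$.

\paragraph{Step 1: Reduction to one receptor.} Define
\[
\psi_i^\pm(\theta)=\one\{\theta(z)\ge\tau\mp\varepsilon\}\,(1-c)^{\#\{l\,:\,Y_l=i,\ \theta(Z_l)\ge\tau\pm\varepsilon\}} .
\]
On the event \eqref{e:sand}, $F_i(z)$ lies between the averages of $\psi_i^-$ and $\psi_i^+$ over the rows. Let $\bar F_i^\pm$ be the expectation of $\psi_i^\pm(G)$ given the sample. We will show that $n^\gamma\bar F_i^+$ and $n^\gamma\bar F_i^-$ have a common finite limit. Lemma~\ref{l:rows}(a), applied given the sample with $p$ a large multiple of $r^{k+2}$, then shows that each average differs from $\bar F_i^\pm$ by $o(r^{k+2})$ in probability. So $n^\gamma F_i(z)$ has the same limit.

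\paragraph{Step 2: Pointwise limit.} Use the coordinates $v=u/r$. Since $z$ is a Lebesgue point, on each bounded set the two classes of sample points converge in total variation to independent Poisson processes $\Pi_i$ of Lebesgue intensities $p_i(z)$. Couple them so that they coincide, with probability tending to one, on balls whose radii grow slowly to infinity. Put
\[
N_i=\sup_{y\in\supp\mu_i\setminus\{z\}}\frac{H(y)}{\delta(y)},\qquad Q=\tau I_k-\nabla^2H(z).
\]
Then $\Pr(N_i\le\tau/2)>0$, and Lemma~\ref{l:anti} gives $\Pr(N_i=\tau)=0$. The support of $\mu_i$ meets every open cone at $z$ arbitrarily close to $z$. Hence $Q\succeq(\tau-N_i)I_k$.

Fix $(t,\xi,H)$ with $t\ne0$ and $N_i\ne\tau$. There are three cases.
\begin{itemize}
\item If $t<0$, then $\psi_i^\pm(G)=0$ for large $n$.
\item If $t>0$ and $N_i>\tau$, then $H-\tau\delta$ is positive at some point of $\supp\mu_i$. By \eqref{e:dec}, for large $n$ we have $G\ge\tau+\varepsilon$ on a fixed set of positive $\mu_i$-measure. So $\psi_i^\pm(G)\to0$ in probability.
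\item If $t>0$ and $N_i<\tau$, then \eqref{e:dec} confines $\supp\mu_i\cap\{G\ge\tau-\varepsilon\}$ to distance $O(r)$ from $z$. There $r^{-2}(G-\tau)$ converges uniformly to $t+\xi\cdot v-\frac12v^\top Qv$. Let $E$ be the ellipsoid where this quadratic is nonnegative. Almost surely $\Pi_i$ misses its boundary.
\end{itemize}
In all cases $\psi_i^\pm(G)$ converges in probability to $\one\{t>0,N_i<\tau\}(1-c)^{\Pi_i(E)}$.

\paragraph{Step 3: Domination.} For large $n$, the mean of $\psi_i^\pm(G)$ over the sample is at most
\[
\one\{t\ge-1\}\exp\big(-cn\,\mu_i\{G\ge\tau+r^2\}\big).
\]
By Lemma~\ref{l:size}, its product with $\varphi(a,b)$ is at most $C\one\{t\ge-1\}(1+\|H\|)^q(1+R)^{-q}$. This is integrable in $(t,\xi,H)$ for $q>k+2$. Dominated convergence in \eqref{e:int} shows that, under the coupling, $n^\gamma\bar F_i^\pm$ approaches in $L^1$ the variable
\begin{equation}\label{e:V}
\varphi(\tau,0)\,\E_H\Big[\one\{N_i<\tau\}\int_0^\infty\!\!\int(1-c)^{\Pi_i(E)}\,d\xi\,dt\Big].
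\end{equation}
In particular $\E\sum_j\psi_i^+(\theta_j)=O(mn^{-\gamma})$. For $c=1$ this sum is an integer, which proves the remark on filter length.

\paragraph{Step 4: The law of the limit.} Put $\zeta=Q^{-1/2}\xi$ and $\varrho^2=2t+|\zeta|^2$. The map $Q^{1/2}$ sends $E$ to the ball with center $\zeta$ and radius $\varrho$. The condition $t\ge0$ says that this ball contains $0$, and $d\xi\,dt=(\det Q)^{1/2}\varrho\,d\varrho\,d\zeta$. The process $Q^{1/2}\Pi_i$ is Poisson with intensity $p_i(z)(\det Q)^{-1/2}$.

The measure $\varrho\,d\varrho\,d\zeta$ is homogeneous of degree $k+2=k\gamma$. On balls containing $0$, it gives the volume $|B|$ a density proportional to $|B|^{\gamma-1}$, with the center uniform given the volume. Rescale the process to unit intensity and compare with \eqref{e:W}. The inner integral in \eqref{e:V} equals
\[
C_{k,c}\;p_i(z)^{-\gamma}(\det Q)^{1+1/k}\,W_{i,H},
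\]
where, for each $H$, the variable $W_{i,H}$ is a function of $\Pi_i$ with the law of $W$. So \eqref{e:V} equals $A_i(z)p_i(z)^{-\gamma}\overline W_i$, where
\[
A_i(z)=C_{k,c}\,\varphi(\tau,0)\,\E_H\big[\one\{N_i<\tau\}(\det Q)^{1+1/k}\big]\in(0,\infty)
\]
and $\overline W_i$ is a weighted average of the $W_{i,H}$ over $H$. Jensen's inequality gives the comparison with $W$. The factor $A_i(z)$ depends on $\mu_i$ only through its support. In the round case $H=0$, so $A_0(z)=A_1(z)$ and no averaging takes place.

\paragraph{Step 5: A class of density zero.} Suppose $p_i(z)=0$ and fix $L\ge2$. Consider the rows with $\|H\|\le\varepsilon_0$, $|\xi|\le1$ and $1\le t\le L$. By \eqref{e:int} and Lemma~\ref{l:rows}(a), with probability tending to one they form a fraction at least $Lr^{k+2}/C$ of all rows, with $C$ independent of $L$. By \eqref{e:sand} and \eqref{e:dec}, their cells contain $z$ and lie within distance $C_Lr$ of $z$. This ball has $\mu_i$-mass $o(1/n)$, so with probability tending to one it holds no point of class $i$. Then $n^\gamma F_i(z)\ge L/C$. Since $L$ is arbitrary, the proof is complete. \qed

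\section{Proof of Theorem~\ref{t:binary}}\label{a:binary}

Constants in this section are absolute.

\subsection{Overlaps of balls}

Let $g(\varrho)$ be the volume of the intersection of two unit balls whose centers are $\varrho$ apart. With $U$ uniform in the unit ball,
\begin{equation}\label{e:g}
g(\varrho)=2\Pr(U_1\ge\varrho/2)\le(1-\varrho^2/4)_+^{k/2}.
\end{equation}
The inequality holds because the intersection lies in a ball of radius $(1-\varrho^2/4)^{1/2}$. Put $\kappa_q=\int_0^2k\varrho^{k-1}g(\varrho)^q\,d\varrho$.

The density of $U_1$ is of order $\sqrt k\,(1-x^2)^{(k-1)/2}$. So $g(\varrho)\asymp k^{-1/2}(1-\varrho^2/4)^{k/2}$ on $[1/2,3/2]$. The function $\varrho(1-\varrho^2/4)$ has a unique, nondegenerate maximum $(16/27)^{1/2}$ on $[0,2]$, at $\varrho=2/\sqrt3$. Apply Laplace's method on $[1/2,3/2]$ and \eqref{e:g} elsewhere. For $\kappa_3$, note that $\varrho(1-\varrho^2/4)^{3/2}\le(27/64)^{1/2}$. We obtain
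\begin{equation}\label{e:kappa}
\kappa_2\asymp k^{-1/2}(16/27)^{k/2},\qquad\kappa_3\lesssim k\,(27/64)^{k/2}=o(\kappa_2^{3/2}).
\end{equation}
The last step uses $(27/64)^{1/2}<0.65<0.67<(16/27)^{3/4}$.

\subsection{Variance and normal approximation}

Let $B,B'$ be independent copies of the ball in \eqref{e:W} for $c=1$. Call their volumes $T,T'$, and put $I=|B\cap B'|$. The Poisson generating function and scaling give, for general $c$,
\begin{equation}\label{e:var}
\Var W=\E e^{cI}-1\le c\,(\E e^I-1)=c\,\sigma_k^2 .
\end{equation}

Now let $c=1$. Put $\pi_T(y)=\Pr(y\in B\mid T)=g(|y|T^{-1/k})$ and $\pi=\E\pi_T$. Then $\int\pi_T^q=T\kappa_q$ and $\E I=\int\pi^2$. Jensen's inequality gives $\int\pi^q\le\gamma\kappa_q$. Also $\pi\ge\Pr(T\ge1)\pi_1\ge\pi_1/e$. Thus $\E I\asymp\kappa_2$.

Next,
\[
\E[I^2\mid T,T']=\iint\Pr(y,y'\in B\mid T)\Pr(y,y'\in B'\mid T')\,dy\,dy'.
\]
When $T=T'=1$ this equals $\E\,g(|U-U'|)^2=\kappa_3$, because $U-U'$ has density $g(|\cdot|)$. Scaling and Cauchy--Schwarz give $\E[I^2\mid T,T']\le TT'\kappa_3$ in general. Since $I\le\min(T,T')$ and $\gamma\le3$,
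\[
0\le\sigma_k^2-\E I\le\tfrac12\kappa_3\,\E\big[TT'e^{\min(T,T')}\big]\lesssim\kappa_3 .
\]
As $\kappa_3\le\kappa_2$, this proves $\sigma_k^2\asymp\kappa_2$.

Let $X=\sum_{y\in\Pi}\pi(y)-\int\pi$, so that $\Var X=\E I$. For a fixed ball $B$, the mean of $X$ given $\Pi(B)=0$ is $-\int_B\pi$. Hence $\E[WX]=-\int\pi^2=-\E I$, and
\[
\E(W-1+X)^2=\sigma_k^2-\E I=o(\sigma_k^2).
\]
By \eqref{e:kappa}, the logarithm of the characteristic function of $X/\sigma_k$ at $\lambda$ is
\[
-\frac{\lambda^2\,\E I}{2\sigma_k^2}+O\Big(\frac{|\lambda|^3\kappa_3}{\sigma_k^3}\Big)\longrightarrow-\frac{\lambda^2}2 .
\]
Therefore
\begin{equation}\label{e:clt}
(W-1)/\sigma_k\Longrightarrow N(0,1)\qquad\text{as }k\to\infty .
\end{equation}

\subsection{The risk}

By symmetry, consider a point with $\Delta=2\eta(z)-1>0$. If $\eta(z)=1$, the error probability tends to zero by Theorem~\ref{t:limit}. Otherwise let $\omega=\eta(z)/(1-\eta(z))$. Theorem~\ref{t:limit} and (S) give
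\begin{equation}\label{e:err}
\Pr(\overline W_1>\omega^\gamma\overline W_0)\le\liminf_n\Pr(\hat y(z)=0)\le\limsup_n\Pr(\hat y(z)=0)\le\Pr(\overline W_1\ge\omega^\gamma\overline W_0).
\end{equation}
By Fatou's lemma, these bounds may be integrated against $\Delta\,d\mu$.

The last event in \eqref{e:err} implies $(1-\eta)\overline W_1-\eta\overline W_0\ge0$. This variable has mean $-\Delta$, and by \eqref{e:var} its variance is at most $c\sigma_k^2$. Cantelli's inequality gives
\begin{equation}\label{e:can}
\Delta\Pr(\overline W_1\ge\omega^\gamma\overline W_0)\le\frac{\Delta\,c\sigma_k^2}{\Delta^2+c\sigma_k^2}\le\frac{\sqrt c\,\sigma_k}2 .
\end{equation}
This proves (i).

For (ii), let $\Delta=\lambda\sigma_k$. Then $\omega^\gamma=1+(2\lambda+o(1))\sigma_k$. By \eqref{e:clt}, both ends of \eqref{e:err} tend to $\bar\Phi(\sqrt2\lambda)$, uniformly for bounded $\lambda$. For large $\lambda$, the middle term of \eqref{e:can} is at most $\sigma_k/\lambda$. So the supremum of the limiting risk is at most $(\lambda_*+o(1))\sigma_k$. The uniform marginal, with constant $\eta$ chosen at the maximizing $\lambda$, attains this value. \qed

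\section{Proof of Theorem~\ref{t:hard}}

We keep $c=1$ and the notation of Supplement~\ref{a:binary}. We use the self-bounding inequality \cite[Theorem 6.12]{BLM}, in the following form. Let $V\ge0$ be a function of finitely many independent variables. Suppose there are functions $V_l$, not depending on the $l$th variable, with $0\le V-V_l\le D$ and $\sum_l(V-V_l)\le V$. Then
\begin{equation}\label{e:sb}
\Pr(|V-\E V|\ge\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2}{2D(\E V+\varepsilon)}\Big).
\end{equation}

\begin{lemma}\label{l:tail}
Fix $\varepsilon>0$ and $w\in(0,1)$. For large $k$, $\Pr(W\ge1+\varepsilon)\le e^{-k^2/2}$. Moreover,
\[
\sqrt k\,\Pr(W\le w)^{1/k}\longrightarrow2\Phi^{-1}\big((1+w)/2\big).
\]
\end{lemma}

\begin{proof}
Weight the law of $B$ by $e^{|B|}$, and call the resulting measure $\mathcal L$. Then $W$ is the $\mathcal L$-mass of the balls that contain no point of $\Pi$. The balls with $T>k^2$ contribute a term of mean $\Pr(T>k^2)\le64e^{-3k^2/4}$. By Markov's inequality, this term exceeds $\varepsilon/3$ with probability $o(e^{-k^2/2})$. The family $\mathcal B$ of the other balls has $\mathcal L(\mathcal B)=k^{2\gamma}/\Gamma(\gamma+1)\le k^6$.

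Call a point \emph{near} if $|y|\le k^{-1/3}$, and \emph{far} otherwise. By \eqref{e:g}, for large $k$ the balls of $\mathcal B$ that contain a given far point have total mass at most
\[
D=k^6g(k^{-1/3}k^{-2/k})\le k^6\exp(-k^{1/3}/9).
\]
Fix a measurable family $\mathcal A\subset\mathcal B$. Let $V$ be the mass of the balls in $\mathcal A$ that contain a far point of $\Pi$. Deleting one point lowers $V$ by at most $D$. The decrements come from disjoint sets of balls, so their sum is at most $V$. Only finitely many points matter, and they are a total variation limit of independent points, each present with a small probability. So \eqref{e:sb} applies, and $|V-\E V|<\varepsilon/3$ outside an event of probability $o(e^{-k^2/2})$.

The near region has volume $k^{-k/3}$. Hence the expected mass of the balls in $\mathcal A$ with no far point is $\Pr(B\in\mathcal A)+o(1)$, uniformly in $\mathcal A$. Near points can only lower $W$, so the choice $\mathcal A=\mathcal B$ proves the first claim.

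Near and far points are independent. There are two or more near points with probability at most $k^{-2k/3}$. If there is exactly one, at $y$, take for $\mathcal A$ the balls of $\mathcal B$ that miss $y$. If there is none, take $\mathcal A=\mathcal B$. Outside an event of probability $2k^{-2k/3}$, we conclude that one of the following holds:
\begin{itemize}
\item there is no near point, and $|W-1|\le\varepsilon$;
\item there is exactly one near point $y$, and $|W-(1-\pi(y))|\le\varepsilon$.
\end{itemize}
The function $\pi$ is radially decreasing. Since $\sqrt k\,U_1\Rightarrow N(0,1)$ and $T^{1/k}\to1$ in probability, \eqref{e:g} shows that $\pi(y)\to2\bar\Phi(\lambda/2)$ when $|y|=\lambda/\sqrt k$. A point within this radius is present with probability $(1+o(1))(\lambda/\sqrt k)^k$, and is then the only near point with probability $1-o(1)$. For each fixed $\lambda>0$ this is much larger than $k^{-2k/3}$. Letting $\varepsilon\to0$, the limit in the lemma is the solution $\lambda$ of $1-2\bar\Phi(\lambda/2)=w$.
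\end{proof}

Let $w=\nu/(1-\nu)$, so that $2\Phi^{-1}((1+w)/2)=b_\nu$. In \eqref{e:err} we have $\omega^\gamma\ge1/w$. Fix a small $\varepsilon>0$ and put $w'=(1+2\varepsilon)w$. The comparison for convex functions in Theorem~\ref{t:limit} gives
\begin{align*}
\Pr(\overline W_1\ge\omega^\gamma\overline W_0)
&\le\Pr(\overline W_1\ge1+2\varepsilon)+\Pr(\overline W_0\le w')\\
&\le\varepsilon^{-1}\E(W-1-\varepsilon)_++\varepsilon^{-1}\E(w'+\varepsilon-W)_+\\
&\le\varepsilon^{-1}(\E W^2)^{1/2}e^{-k^2/4}+\varepsilon^{-1}\Pr(W\le w'+\varepsilon).
\end{align*}
Apply Lemma~\ref{l:tail}, letting $k\to\infty$ and then $\varepsilon\to0$. This proves the upper bound.

In the round case with $\omega=1/w$, the left side of \eqref{e:err} is at least
\[
\Pr(W>1-\varepsilon)\,\Pr\big(W\le(1-\varepsilon)w^\gamma\big).
\]
The first factor tends to one, and $w^\gamma\to w$. Since $\Delta=1-2\nu$ is constant, Lemma~\ref{l:tail} gives the lower bound. \qed

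\section{Proof of Theorem~\ref{t:rate}}

Now $r=n^{-1/(2\beta+k)}$, $\sqrt c=r^\beta$ and $cn=r^{-k}$. We may assume that $n$ is large, so $c\le1/2$. Fix $z$ with $\Delta=2\eta(z)-1>0$; the other sign is symmetric. All constants below are uniform in $z$. Put $q_0=\alpha+2$ and $\kappa=\eta_0/(4q_0)$.

\paragraph{Step 1: Bias and noise for a given hash.} For a cell $C_j$ containing $z$, put
\[
M_j=r^{-k}\mu(C_j),\qquad\ell_j=\sup_{y\in C_j}\dist(z,y).
\]
Let $\eta_j$ be the $\mu$-average of $\eta$ over $C_j$, taken to be $\eta(z)$ if $M_j=0$. Over the sample, $\E w_{ij}=(1-c\mu_i(C_j))^n$. By the mean value theorem,
\[
\E(w_{0j}-w_{1j})=(2\eta_j-1)D_j,\qquad M_je^{-2M_j}\le D_j\le M_je^{-\eta_0M_j/2}\lesssim e^{-\kappa M_j}.
\]
Smoothness gives $2\eta_j-1\ge\Delta-Cr^\beta(1+\ell_j/r)$.

Let $N=N_{ij}$ and $\bar N=\E N$, so that $c\bar N\ge\eta_0M_j$. We have
\[
|(1-c)^N-(1-c)^{\bar N}|\le2c|N-\bar N|\big((1-c)^N+(1-c)^{\bar N}\big).
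\]
Binomial moment bounds give $\|N-\bar N\|_{L^{2q_0}}\lesssim1+\sqrt{\bar N}$. Also $\E(1-c)^{2q_0N}\le\E(1-c)^N\le e^{-c\bar N}$. By Cauchy--Schwarz,
\[
\|w_{ij}-\E w_{ij}\|_{L^{q_0}}\lesssim\sqrt c\,\big(1+\sqrt{c\bar N}\big)e^{-c\bar N/(2q_0)}\lesssim r^\beta e^{-\kappa M_j}.
\]
Define
\[
P_1=\frac1m\sum_{j:z\in C_j}D_j,\qquad P_2=\frac1m\sum_{j:z\in C_j}e^{-\kappa M_j}(1+\ell_j/r).
\]
Summing over cells and using Minkowski's inequality, we get, given the hash,
\begin{equation}\label{e:bn}
\E(F_0-F_1)\ge\Delta P_1-Cr^\beta P_2,\qquad\|F_0-F_1-\E(F_0-F_1)\|_{L^{q_0}}\lesssim r^\beta P_2 .
\end{equation}

\paragraph{Step 2: Surviving cells are local.} Let $M(G)=r^{-k}\mu\{G\ge\tau+r^2\}$. Let $\ell(G)$ be the largest distance from $z$ of a point with $G\ge\tau-r^2$. We claim that
\begin{equation}\label{e:loc}
\psi(G)=\one\{t\ge-1\}\,e^{-\kappa M(G)}\big(1+\ell(G)/r\big)\qquad\text{satisfies}\qquad\E\psi(G)\lesssim r^{k+2}.
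\end{equation}

Put $R'=r^{-1}\sqrt{(\max G-\tau)_+}$ and $q=2k+10$. Apply Lemma~\ref{l:size} both at $z$ and at a maximizer of $G$. For $t\ge-1$ this gives
\[
\varphi(a,b)\,e^{-\kappa M(G)}\lesssim\Xi:=(1+\|H\|)^q(1+R+R')^{-q}.
\]
Clearly $\E_H\Xi\lesssim(1+R)^{-q}$. It suffices to prove that, for all $t\ge-1$, all $\xi$ and all $J\ge1$,
\begin{equation}\label{e:J}
\E_H\big[\Xi\,\one\{\ell(G)>Jr\}\big]\lesssim J^{-6/5}(1+R)^{-q/2}.
\end{equation}
Indeed, the right side is integrable in $(J,t,\xi)$, so \eqref{e:loc} then follows from \eqref{e:int}.

Let $C_2$ be a large constant. For $J\le C_2(1+R)^4$, \eqref{e:J} follows from the bound on $\E_H\Xi$. For larger $J$, we may assume that $\cZ$ has points at distance at least $Jr$ from $z$. Define
\[
\widetilde N=\sup_{\dist(z,y)\ge Jr}\frac{H(y)+r\xi\cdot e(y)}{\delta(y)} .
\]
At these points $\delta(y)\gtrsim J^2r^2$, while $|r^2tK(z,y)|\le r^2(1+R)^2\le r^2\sqrt{J/C_2}$. So \eqref{e:dec} has two consequences.
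\begin{itemize}
\item If $\widetilde N<\tau-J^{-3/2}$, then $G<\tau-r^2$ at all these points, and $\ell(G)\le Jr$.
\item If $\widetilde N>\tau+J^{-3/2}$, then $G-\tau\gtrsim r^2\sqrt J$ at one of them, and $R'\gtrsim J^{1/4}$.
\end{itemize}
In the second case $\Xi\lesssim(1+\|H\|)^q(1+R)^{-q/2}J^{-q/8}$. Since $q/8>6/5$, this case satisfies \eqref{e:J}.

It remains to treat the event $|\widetilde N-\tau|\le J^{-3/2}$. The function $\widetilde N$ is convex in $H$. When $\|H\|\le\varepsilon_0$, it is at most $\tau/4+C|\xi|/J\le\tau/2$. By Lemma~\ref{l:anti}, the event has probability $O(J^{-3/2})$. H\"older's inequality with exponents $5$ and $5/4$ bounds its contribution by $C(1+R)^{-q}J^{-6/5}$. This proves \eqref{e:J}, and hence \eqref{e:loc}.

\paragraph{Step 3: The hash is good.} Since $\min(m,d)\ge r^{-5}$, the inclusions \eqref{e:sand} hold with $\varepsilon=r^2$ outside an event of probability $O(r^{1+\alpha})$. On these inclusions, $P_2\le m^{-1}\sum_j\psi(\theta_j)$.

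For a lower bound on $P_1$, consider the rows with $2\le t\le3$, $|\xi|\le1$ and $\|H\|\le\varepsilon_0$. By \eqref{e:int}, a row has these properties with probability of order $r^{k+2}$. By \eqref{e:sand} and \eqref{e:dec}, its cell lies between the balls of radii $r/C$ and $Cr$ about $z$. So $M_j\asymp1$ and $D_j\gtrsim1$.

Apply Lemma~\ref{l:rows}(a) to the indicator of these properties, with $p\asymp r^{k+2}$. Apply it also to $r\psi/C\in[0,1]$, with $p\asymp r^{k+3}$. Since $2(k+3)/(s+1)\le6$, in both cases the variance is at most
\[
Cp^2\Big(\frac1{mr^{k+3}}+\frac1{dr^6}\Big)\lesssim p^2r^{1+\alpha}.
\]
By Chebyshev's inequality, outside an event of probability $O(r^{1+\alpha})$ we have $P_1\gtrsim r^{k+2}$ and $P_2\lesssim r^{k+2}$.

\paragraph{Step 4: The risk.} Combine Step 3 with \eqref{e:bn} and Markov's inequality. This gives
\[
\Pr(\hat y(z)\ne y^*(z))\lesssim\min\{1,(r^\beta/\Delta)^{q_0}\}+r^{1+\alpha}.
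\]
Multiply by $\Delta$ and integrate. By the margin condition, the set $\{0<\Delta\le r^\beta\}$ contributes $O(r^{\beta(1+\alpha)})$ to the first term. For $l\geq0$, the set $\{2^lr^\beta<\Delta\le2^{l+1}r^\beta\}$ contributes $O(r^{\beta(1+\alpha)}2^{l(1+\alpha-q_0)})$, which is summable because $q_0=\alpha+2$. Finally $r^{1+\alpha}\le r^{\beta(1+\alpha)}$. Hence
\[
\cE_n\lesssim r^{\beta(1+\alpha)}=n^{-\beta(1+\alpha)/(2\beta+k)}. \qquad\qed
\]

\end{document}
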